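\documentclass[10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{The Price of Selective Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that is $\alpha$-fair to $K$ users may retain only a polynomially small fraction of the maximum throughput. Selective fairness allows it to block some users and be fair to the others. We determine how much this recovers in the worst case, for fixed $\alpha\in(0,\infty)$, $K\to\infty$, and no lower limit on the number of admitted users. Over convex throughput regions the guaranteed fraction is $(c_\alpha+o(1))/\ln K$, where $c_\alpha=1+1/\alpha+2\ln\alpha/(\alpha-1)$ and $c_1=4$. For proportional fairness we find its exact value for every $K$. For a downlink with independent fading and one user served per slot, it is $(1+o(1))\ln\ln K/(\alpha\ln K)$. A single policy, which ranks users by what they would receive from a max-throughput scheduler, attains all these bounds. On general convex regions, $c_\alpha/\ln K$ is also the asymptotic threshold for approximating the best user selection with a utility maximization oracle: one call attains it in expectation, and $\exp(K^{o(1)})$ calls cannot improve it. Finally, if each user must be admitted with probability at least $1-\epsilon$, for fixed $\epsilon$, the two asymptotic laws are multiplied by exactly $\epsilon$.
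\end{abstract}

\section{Introduction}

The conflict between fairness and total throughput shapes the design of wireless schedulers. Base stations commonly resolve it by maximizing an $\alpha$-fair utility \cite{mo} with a Gradient-Based Scheduler (GBS) \cite{kushner,stolyar}, and the throughput lost in this way is the Price of Fairness ($PoF$) \cite{pof}. The loss can be almost total. With $K$ users, proportional fairness may keep only about $2/\sqrt K$ of the maximum throughput when all users have the same stand-alone throughput, and only $1/K$ when they do not \cite{pof,cao}. As a remedy, Destounis, Paschos and Gesbert \cite{dpg} proposed \emph{selective fairness}, in which the scheduler is left unchanged but is applied to a chosen subset of the users. Their simulations show large gains, which raises the question of how much throughput this mechanism can guarantee.
\emph{We show that user selection reduces the worst-case loss factor from polynomial to logarithmic in $K$, and we find its leading constant for every $\alpha\in(0,\infty)$, both for general convex regions and for independent fading.}

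We first consider one scheduling problem in which any subset may be admitted. The throughput of a subset is the outcome of a convex program, and it is not monotone in the subset. We bound it from below by a sum with one term per user, which depends only on the throughput of that user under a max-throughput scheduler. Averaging this bound over an admission threshold guarantees a fraction $(c_\alpha-o(1))/\ln K$ of the maximum, where
\begin{equation}\label{eq:c}
c_\alpha=1+\frac1\alpha+\frac{2\ln\alpha}{\alpha-1},\qquad c_1=4 .
\end{equation}
The converse is harder, because all $2^K$ subsets must be inefficient in the same system, and we construct a convex region with this property. For proportional fairness the answer is exact for every $K$ and is attained by a correlated fading channel. Independent fading obeys a different law, $\ln\ln K/(\alpha\ln K)$. We then hide a very efficient subset inside the extremal region. This shows that, on general regions, even a superpolynomial number of simulated schedulers cannot approximate the best selection better than our threshold rule does.

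These guarantees require that most users can sometimes be blocked. In the second part of the paper we therefore impose the Service Level Agreement (SLA) of \cite{dpg}, under which a subscriber is blocked with probability at most $\epsilon$. The loss factor remains at most logarithmic for every fixed $\epsilon>0$, and we again obtain its leading constant. In contrast, it stays polynomial if a fraction $1-\epsilon$ of the users must be admitted at all times.

\subsection{Related work}

The worst-case study of $PoF$ goes back to Bertsimas, Farias and Trichakis \cite{pof,bft12} and Caragiannis et al.\ \cite{cara}. For convex utility sets, Cao, Ding and Granot \cite{cao} give tight bounds for proportional and max-min fairness for any number of players. In all these works the fairness criterion applies to every player. Logarithmic factors do appear for allocations that approximate many objectives simultaneously \cite{goel}, but such allocations are only approximately fair. Here the admitted users receive exactly their $\alpha$-fair throughputs, and the choice of the subset is the only control.

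Admission control for opportunistic schedulers was studied at the flow level in \cite{bonald}. The closest work to ours is \cite{dpg}, from which we take the notion of selective fairness, the SLA, and the use of simulated schedulers as experts. That paper studies the optimization problem for stochastically ordered channels and does not bound the resulting $PoF$. We are not aware of an earlier worst-case bound for selective fairness.

Several of our tools are borrowed. Drawing a threshold on a logarithmic scale is the classify-and-select technique of call control \cite{abfr}, and nested sets are used similarly in assortment optimization \cite{bj}. For $\alpha=1$ our achievability proof reduces to the known fact that a nonnegative vector is well correlated with some binary vector; see \cite{lev}. One step for independent channels is the usual argument for threshold prophet inequalities \cite{sc}, and hiding a random set is a standard route to oracle lower bounds \cite{sf}. What is new is the per-user bound for $\alpha$-fair vectors, the extremal systems, and the sharp laws that follow from them.

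\section{System model}

\subsection{Wireless downlink}

A base station serves users $1,\dots,K$ in slotted time. In each slot it observes a vector $\bs R$ of nonnegative rates and transmits to at most one user. The vector $\bs R$ is i.i.d.\ over slots, takes finitely many values, and has $\E R_k>0$ for all $k$. If $I_k$ indicates that user $k$ is served, then its throughput is $x_k=\E[R_kI_k]$. We call this system a \emph{fading downlink}, and we say that the fading is \emph{independent} if $R_1,\dots,R_K$ are independent. To cover simultaneous service and other resource allocation problems, we also use the general model of \cite{pof}.

\begin{definition}[Region]
A region is a compact convex set $\X\subset\mathbb R_+^K$ that contains a strictly positive vector and is down-closed: $\bs 0\le\bs y\le\bs x\in\X$ implies $\bs y\in\X$.
\end{definition}

The feasible throughputs of a fading downlink form a region.

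\subsection{Efficiency and selective fairness}

Fix $\alpha\in(0,\infty)$. Let $g_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and $g_1(x)=\ln x$.

\begin{definition}[Selective fairness \cite{dpg}]
For a nonempty set $S$ of users, $\bs x^S$ is the maximizer of $\sum_{k\in S}g_\alpha(x_k)$ among the vectors of $\X$ that vanish outside $S$. Its total throughput is $T(S)=\sum_kx_k^S$, and $T(\emptyset)=0$.
\end{definition}

By strict concavity and the first-order optimality condition, $\bs x^S$ is the unique vector of $\X$ with support $S$ such that
\begin{equation}\label{eq:vi}
\sum_{k\in S}\frac{y_k-x^S_k}{(x^S_k)^\alpha}\le0,\qquad\forall\,\bs y\in\X .
\end{equation}
It is the operating point of GBS restricted to $S$ \cite{kushner,stolyar}. Throughout we work with these long-run throughputs. Let
\[
U=\max_{\bs x\in\X}\sum_kx_k,\qquad T^*=\max_ST(S).
\]
The smallest $PoF$ attainable by user selection is $1-T^*/U$.

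\begin{definition}[Worst-case efficiency]
$\eta_\alpha(K)$ is the infimum of $T^*/U$ over all regions with $K$ users. The infima over fading downlinks, and over those with independent fading, are $\eta_\alpha^{\rm fad}(K)$ and $\eta_\alpha^{\rm ind}(K)$.
\end{definition}

All asymptotic statements are for $K\to\infty$ with $\alpha$ fixed.

The following example explains why we put no lower limit on $|S|$. For constant rates $r_k$, condition \eqref{eq:vi} gives
\begin{equation}\label{eq:static}
T(S)=\frac{\sum_{k\in S}r_k^{1/\alpha}}{\sum_{k\in S}r_k^{1/\alpha-1}} .
\end{equation}
Suppose that at least $s\ge2$ users must be admitted. Let one user have rate $1$ and all others rate $s^{-\alpha}$, so that $U=1$. An admissible set contains $j\ge s/2$ weak users, and hence
\begin{equation}\label{eq:cap}
T(S)\le\frac{1+j/s}{j\,s^{\alpha-1}}\le3s^{-\alpha}.
\end{equation}
Thus the efficiency can be polynomially small whenever a fixed fraction of the users must be admitted.

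\section{Price of selective fairness}

\subsection{Ranking the users}

Our policy examines $K$ nested sets, as does the policy of \cite{dpg}. The order, however, comes from a max-throughput scheduler, so no ordering of the channels is needed.

\smallskip\noindent\rule{\columnwidth}{0.5pt}

\noindent\textbf{Ranked Admission (RA):}

\vspace{-0.07in}\noindent\rule{\columnwidth}{0.5pt}
\begin{enumerate}
\item \emph{Ranking:} Find $\bs u\in\X$ with $\sum_ku_k=U$, and relabel the users so that $u_1\ge\dots\ge u_K$.
\item \emph{Expert evaluation:} Obtain $T(\{1,\dots,j\})$ for $j=1,\dots,K$.
\item \emph{Admission:} Admit the best of these sets and serve it $\alpha$-fairly.
\end{enumerate}
\vspace{-0.05in}\noindent\rule{\columnwidth}{0.5pt}\smallskip

On a fading downlink, $\bs u$ is the throughput vector of a simulated scheduler that always serves the highest rate, and step 2 uses one GBS expert per set. The analysis of RA rests on the function
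\[
\varphi(v)=\min_{y>0}\left\{y+\frac{v-y}{y^\alpha}\right\},\qquad v>0 .
\]
Let $v_0=\alpha(1+\alpha)^{-1-1/\alpha}$.

\begin{lemma}[Per-user bound]\label{lem:user}
The function $\varphi$ is positive on $(v_0,\infty)$, satisfies $\varphi(v)\le2v^{1/(1+\alpha)}$, and
\begin{equation}\label{eq:int}
\int_{v_0}^\infty\frac{\varphi(v)}{v^2}\,dv=c_\alpha .
\end{equation}
For every region $\X$, $\bs u\in\X$ and $\theta>0$, the set $S_\theta=\{k:u_k>v_0\theta\}$ satisfies
\begin{equation}\label{eq:user}
T(S_\theta)\ge\sum_{k\in S_\theta}\theta\,\varphi(u_k/\theta).
\end{equation}
\end{lemma}

Proofs that do not follow their statements are given in the Appendix. The lemma suggests a variant of RA that skips step 2. \emph{Randomized RA} draws $\ln\theta$ uniformly from $[\ln\theta_1,\ln\theta_2]$ and admits $S_\theta$, where, for $K\ge3$,
\[
\theta_1=\frac{U}{K(\ln K)^{1+1/\alpha}},\qquad\theta_2=\frac U{v_0}.
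\]

\subsection{General regions}

The next lemma provides a region in which no subset is efficient. We write $[\bs 0,\bs u]$ for the box $\{\bs x:\bs0\le\bs x\le\bs u\}$.

\begin{lemma}[Extremal region]\label{lem:hard}
There are constants $C,\kappa_0>0$, $p>1$ and an increasing convex function $G$, depending only on $\alpha$, with $G(0)=0$ and $G(\xi)=\Theta(\xi^p)$ as $\xi\to\infty$, such that the following holds. For integers $K,M\ge1$ let $u_k=1/(M+k)$, $\kappa=\kappa_0+C/M$, and
\begin{align*}
\B&=\Big\{\bs x\in\mathbb R_+^K:\ \sum_ku_k\,G(x_k/u_k)\le\kappa\Big\},\\
\X_{K,M}&=\operatorname{conv}\big(\B\cup[\bs0,\bs u]\big).
\end{align*}
Then in the region $\X_{K,M}$ we have $T(S)\le c_\alpha+O(1/M)$, uniformly in $K$ and $S$.
\end{lemma}

We choose $G$ so that the fair vectors of $\B$ on long initial segments make \eqref{eq:user} nearly tight. The main point of the proof is that adding the efficient vector $\bs u$ to $\B$ does not move the fair vector of \emph{any} subset.

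\begin{theorem}[Price of selective fairness]\label{th:main}
For every $\alpha\in(0,\infty)$,
\[
\eta_\alpha(K)=\frac{c_\alpha+o(1)}{\ln K}.
\]
On every region with at most $K$ users, RA achieves throughput at least $(c_\alpha-o(1))U/\ln K$, and randomized RA achieves the same in expectation.
\end{theorem}

\begin{proof}
Let $F(\theta)$ be the right side of \eqref{eq:user} for the vector $\bs u$ of RA. Substituting $v=u_k/\theta$ in each term and using \eqref{eq:int} gives $\int_0^\infty F(\theta)\,d\theta/\theta=c_\alpha U$. We have $F(\theta)=0$ for $\theta\ge\theta_2$. With $a=\alpha/(1+\alpha)$, concavity gives
\[
F(\theta)\le2\theta^a\sum_ku_k^{1-a}\le2U(K\theta/U)^a ,
\]
so the range $\theta\le\theta_1$ contributes at most $2U/(a\ln K)$ to the integral. Under randomized RA, therefore,
\[
\E\,T(S_\theta)\ge\frac{c_\alpha-2/(a\ln K)}{\ln K+\frac1a\ln\ln K-\ln v_0}\;U .
\]
Every nonempty $S_\theta$ is examined by RA, so RA does at least as well.

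For the converse, take $\X_{K,M}$ with $M=\lceil\ln K\rceil$. Then $T^*\le c_\alpha+o(1)$, whereas $U\ge\sum_k\frac1{M+k}\ge\ln\frac K{M+1}$.
\end{proof}

\subsection{Proportional fairness}

For $\alpha=1$ we can remove the error term. Let
\[
d_k=\sqrt k-\sqrt{k-1},\qquad\Lambda_K=\sum_{k=1}^Kd_k^2 .
\]
By the Cauchy--Schwarz inequality, $d_k^2\le\int_{k-1}^k\frac{dt}{4t}$ for $k\ge2$, so $\Lambda_K\le1+\frac14\ln K$.

\begin{theorem}[Exact price]\label{th:pf}
For every $K$,
\[
\eta_1(K)=\eta_1^{\rm fad}(K)=1/\Lambda_K ,
\]
and for $\alpha=1$ RA achieves at least $U/\Lambda_K$ on every region with at most $K$ users.
\end{theorem}

The converse uses only two properties of proportional fairness: it treats users symmetrically, and it commutes with rescaling their individual rates. Hence no rule with these two properties has a better worst case under user selection. Scale invariance also extends the guarantee from the total throughput to the whole region.

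\begin{corollary}
Let $\alpha=1$. For every $\bs y\in\X$ there is a random set $S$ such that $\E\,x^S_k\ge y_k/\Lambda_K$ for all $k$.
\end{corollary}

\begin{proof}
Rescale coordinate $k$ by $w_k>0$ and apply Theorem~\ref{th:pf}. This gives $\max_S\bs w\cdot\bs x^S\ge\bs w\cdot\bs y/\Lambda_K$, which extends to all $\bs w\ge\bs0$ by continuity. Thus no hyperplane separates $\bs y/\Lambda_K$ from $\operatorname{conv}\{\bs x^S\}-\mathbb R_+^K$.
\end{proof}

\subsection{Fading channels}

For a fading downlink, the order of the worst case depends on whether the users fade independently.

\begin{theorem}[Correlated and independent fading]\label{th:fading}
For every $\alpha\in(0,\infty)$:
\begin{enumerate}
\item $\eta_\alpha^{\rm fad}(K)=\Theta(1/\ln K)$.
\item $\displaystyle\eta_\alpha^{\rm ind}(K)=(1+o(1))\,\frac{\ln\ln K}{\alpha\ln K}$.
\end{enumerate}
RA attains both guarantees. The converse in 2) holds already for stochastically ordered channels with two possible rates.
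\end{theorem}

Under independence, a user's best slots are no more contested than an average slot. As a result, in the worst case one admitted set preserves the throughputs $u_k$ over a range of ratio about $(\ln K)^{1/\alpha}$, rather than over a constant ratio.

We remark on the relation to the SNR order used in \cite{dpg}. Corollary 2 there asserts that, under a property called subspace monotonicity, a set of strongest users is always optimal. We do not use this assertion, and it can fail. Take $\alpha=1/2$ and constant rates $(4,1,0.01)$, and require two admitted users. By \eqref{eq:static}, the sets $\{1,2\}$ and $\{1,2,3\}$ give at most $3.4$, whereas $\{1,3\}$ gives $3.99$. When all set sizes are allowed, however, the best set of strongest users does inherit the guarantees of Theorems~\ref{th:main} and~\ref{th:pf}. Indeed, subspace monotonicity implies that the $j$ strongest users can be given the $j$ largest coordinates of $\bs u$ in some order, and this is all that those two proofs use.

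\subsection{The number of experts}

So far the benchmark has been $U$. One may hope that, with more experts, a policy could at least come close to $T^*$. We model an expert as a call to a Network Utility Maximization (NUM) oracle. A call specifies a concave, nondecreasing, upper semicontinuous function $f:\mathbb R_+^K\to[-\infty,\infty)$ that is finite on positive vectors, and the oracle returns an arbitrary maximizer of $f$ over $\X$. One call yields $\bs u$, or any $\bs x^S$. An algorithm knows $K$ and $\alpha$, learns about $\X$ only through calls, and outputs a set $\hat S$.

\begin{theorem}[Approximation threshold]\label{th:oracle}
Randomized RA makes one call and has $\E\,T(\hat S)\ge(c_\alpha-o(1))T^*/\ln K$ on every region. Conversely, for every $\alpha\in(0,\infty)$ and $\zeta>0$ there is $\nu>0$ such that, for all large $K$, every randomized algorithm that makes at most $\exp(K^\nu)$ calls has
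\[
\E\,T(\hat S)\le\frac{c_\alpha+\zeta}{\ln K}\;T^*
\]
for some region with $K$ users and some valid oracle for it.
\end{theorem}

The bound is unconditional. It concerns general regions, and does not exclude better algorithms for structured ones such as independent fading.

\section{Stochastic selective fairness}

We now protect the blocked users. Following \cite{dpg}, let $\bs Z$ be a random realization that specifies at most $K$ active subscribers and their region, with $0<\E\,U<\infty$. An admission policy chooses a possibly random set $S(\bs Z)$ of active subscribers, subject to the SLA
\begin{equation}\label{eq:sla}
\Pp\big(k\in S(\bs Z)\ \big|\ k\text{ is active}\big)\ge1-\epsilon,\qquad\forall k .
\end{equation}
The subscribers need not be statistically identical. The efficiency of a policy is $\E\,T(S(\bs Z))/\E\,U$. Let $\eta_\alpha(K,\epsilon)$ be the infimum, over the laws of $\bs Z$, of the best efficiency subject to \eqref{eq:sla}. Define $\eta_\alpha^{\rm ind}(K,\epsilon)$ in the same way when every realization is a downlink with independent fading.

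\begin{theorem}[Price under an SLA]\label{th:sla}
For fixed $\alpha\in(0,\infty)$ and $\epsilon\in(0,1)$,
\begin{align*}
\eta_\alpha(K,\epsilon)&=(1+o(1))\,\frac{\epsilon\,c_\alpha}{\ln K},\\
\eta^{\rm ind}_\alpha(K,\epsilon)&=(1+o(1))\,\frac{\epsilon\ln\ln K}{\alpha\ln K}.
\end{align*}
Both are attained by the policy that applies RA with probability $\epsilon$ and otherwise admits every active user. The converses hold even for statistically identical subscribers.
\end{theorem}

This policy needs no knowledge of the law of $\bs Z$, and it meets the SLA conditionally on each realization. Comparing with \eqref{eq:cap}, the same blocking budget $\epsilon$ leaves a polynomial loss factor if it is enforced in every realization, and a logarithmic one if it is enforced in probability.

\section{Numerical Results}

Table~\ref{tab:pf} evaluates our formulas for proportional fairness. The first row is the tight value $1/K$ without blocking \cite{cao}. The second is the guarantee $(1-\epsilon)/K+\epsilon/\Lambda_K$ of the policy in Theorem~\ref{th:sla}. The third is the exact value from Theorem~\ref{th:pf}. For example, among any $100$ users there is a subset whose proportionally fair allocation delivers more than $46\%$ of the maximum throughput.

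\begin{table}[h]
\centering
\caption{Guaranteed percentage of $U$ for $\alpha=1$.}\label{tab:pf}
\begin{tabular}{lrrrr}
\hline
$K$ & $2$ & $10$ & $100$ & $1000$\\
\hline
No blocking & $50.0$ & $10.0$ & $1.0$ & $0.1$\\
SLA with $\epsilon=0.05$ & $51.8$ & $12.7$ & $3.3$ & $1.9$\\
Unrestricted selection & $85.4$ & $63.6$ & $46.5$ & $36.7$\\
\hline
\end{tabular}
\end{table}

For $\alpha=\frac14,\frac12,1,2,4$ the constant $c_\alpha$ is approximately $8.70$, $5.77$, $4$, $2.89$, $2.17$. It diverges as $\alpha\to0$ and tends to $1$ as $\alpha\to\infty$.

\section{Conclusions}

We determined the worst-case value of user selection for $\alpha$-fair scheduling. Asymptotically it guarantees a fraction $c_\alpha/\ln K$ of the maximum throughput on general regions, and $\ln\ln K/(\alpha\ln K)$ under independent fading. An SLA with fixed blocking probability $\epsilon$ multiplies both by $\epsilon$. Two questions remain open. For correlated fading with one user per slot and $\alpha\ne1$, we know the order of the efficiency but not its leading constant. We also do not know whether the threshold of Theorem~\ref{th:oracle} persists for polynomial-time algorithms when the region is given as an explicit polytope.

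\begin{thebibliography}{99}
\bibitem{mo} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Netw.}, 2000.
\bibitem{kushner} H. J. Kushner and P. A. Whiting, ``Convergence of proportional-fair sharing algorithms under general conditions,'' \emph{IEEE Trans. Wireless Commun.}, 2004.
\bibitem{stolyar} A. L. Stolyar, ``On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation,'' \emph{Oper. Res.}, 2005.
\bibitem{pof} D. Bertsimas, V. F. Farias, and N. Trichakis, ``The price of fairness,'' \emph{Oper. Res.}, 2011.
\bibitem{cao} Y. Cao, Y. Ding, and D. Granot, ``Tight bounds for the price of fairness,'' arXiv:2311.18339.
\bibitem{dpg} A. Destounis, G. S. Paschos, and D. Gesbert, ``Selective fair scheduling over fading channels,'' in \emph{Proc. WiOpt}, 2018, arXiv:1801.01793.
\bibitem{bft12} D. Bertsimas, V. F. Farias, and N. Trichakis, ``On the efficiency-fairness trade-off,'' \emph{Manage. Sci.}, 2012.
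\bibitem{cara} I. Caragiannis, C. Kaklamanis, P. Kanellopoulos, and M. Kyropoulou, ``The efficiency of fair division,'' \emph{Theory Comput. Syst.}, 2012.
\bibitem{goel} A. Goel and A. Meyerson, ``Simultaneous optimization via approximate majorization for concave profits or convex costs,'' \emph{Algorithmica}, 2006.
\bibitem{bonald} T. Bonald and A. Prouti\`ere, ``Wireless downlink data channels: User performance and cell dimensioning,'' in \emph{Proc. ACM MobiCom}, 2003.
\bibitem{abfr} B. Awerbuch, Y. Bartal, A. Fiat, and A. Ros\'en, ``Competitive non-preemptive call control,'' in \emph{Proc. SODA}, 1994.
\bibitem{bj} G. Berbeglia and G. Joret, ``Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments,'' \emph{Algorithmica}, 2020.
\bibitem{lev} V. F. Lev, ``Discrete norms of a matrix and the converse to the expander mixing lemma,'' arXiv:1410.5968.
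\bibitem{sc} E. Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Ann. Probab.}, 1984.
\bibitem{sf} Z. Svitkina and L. Fleischer, ``Submodular approximation: Sampling-based algorithms and lower bounds,'' \emph{SIAM J. Comput.}, 2011.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:user}]
The expression minimized in the definition of $\varphi$ tends to $+\infty$ as $y\to0$ and as $y\to\infty$. With $s=y^\alpha$, it is stationary exactly when
\[
v=s^{1/\alpha}(s+\alpha-1)/\alpha .
\]
The right side is positive precisely for $s>\max\{0,1-\alpha\}$, where it increases from $0$ to $\infty$. So the minimizer is unique and smooth in $v$. Substitution and the envelope theorem give
\[
\varphi(v)=y\,\frac{(1+\alpha)s-1}{\alpha s},\qquad\varphi'(v)=\frac1s .
\]
Thus $\varphi$ is increasing and vanishes at $s_0=1/(1+\alpha)$, which corresponds to $v=v_0$. The trial point $y=v^{1/(1+\alpha)}$ gives $\varphi(v)\le2v^{1/(1+\alpha)}$. Integration by parts therefore has no boundary terms, and
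\begin{align*}
\int_{v_0}^\infty\frac{\varphi(v)}{v^2}\,dv
&=\int_{v_0}^\infty\varphi'(v)\,\frac{dv}v\\
&=\int_{s_0}^\infty\frac1s\Big(\frac1{\alpha s}+\frac1{s+\alpha-1}\Big)ds=c_\alpha .
\end{align*}
Finally, let $\bs x=\bs x^{S_\theta}$. For $k\in S_\theta$ the trial point $y=x_k/\theta$ gives
\[
\theta\varphi(u_k/\theta)\le x_k+\theta^\alpha(u_k-x_k)/x_k^\alpha .
\]
Summing over $S_\theta$ and applying \eqref{eq:vi} proves \eqref{eq:user}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:hard}]
\emph{Step 1: the function $G$.} Let $\xi_0=1+1/\alpha$ and $D(\xi)=\alpha+(1-\alpha)\xi$. Since $D(0)=\alpha$ and $D(\xi_0)=1/\alpha$, the function $D$ is positive on $[0,\xi_0]$. On this interval define $G$ by $G(0)=0$ and
\[
G'(\xi)=\xi/D(\xi),\quad\text{so that}\quad G''=\alpha/D^2,\quad G'(\xi_0)=1+\alpha .
\]
Put $\beta=\xi_0/G(\xi_0)$ and $p=1+\beta$, and extend $G$ by
\[
G(\xi_0+t)=G(\xi_0)\,(1+\alpha\beta t/p)^p,\qquad t\ge0 .
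\]
The right derivative at $\xi_0$ is $\alpha\xi_0=1+\alpha$. Hence $G$ is continuously differentiable and strictly convex, and
\[
\psi(\xi)=\xi\,G'(\xi)^{1/\alpha}
\]
is an increasing bijection of $[0,\infty)$.

\emph{Step 2: two sign conditions.} We claim that
\[
h_1(\xi)=\xi-\beta G(\xi),\qquad h_2(\xi)=(1-\xi)G'(\xi)+\beta G(\xi)
\]
are nonnegative on $[0,\xi_0]$ and nonpositive on $[\xi_0,\infty)$. Both vanish at $0$ and at $\xi_0$, so the claim for $h_1$ follows from concavity. For $\xi=\xi_0+t$ we have
\[
\frac{(\xi-1)G'(\xi)}{G(\xi)}=\beta\,\frac{1+\alpha t}{1+\alpha\beta t/p}\ge\beta ,
\]
so $h_2(\xi)\le0$. Clearly $h_2\ge0$ on $[0,1]$. On $[1,\xi_0]$,
\[
h_2'(\xi)=G'(\xi)\Big(\beta-1-\frac{\alpha(\xi-1)}{\xi D(\xi)}\Big).
\]
If $\alpha\ge1$, then $D$ is nonincreasing and the bracket is decreasing. So $h_2'$ can change sign only from positive to negative, and $h_2\ge\min\{h_2(1),h_2(\xi_0)\}=0$.

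If $\alpha<1$, note that $\int_0^{\xi_0}D^{-2}=G'(\xi_0)/\alpha=\xi_0$. The Cauchy--Schwarz inequality gives $\int_0^{\xi_0}D^{-1}\le\xi_0$, and therefore
\[
(1-\alpha)G(\xi_0)=\int_0^{\xi_0}\Big(1-\frac\alpha D\Big)\ge(1-\alpha)\xi_0 .
\]
Thus $\beta\le1$, and $h_2$ decreases on $[1,\xi_0]$ to $h_2(\xi_0)=0$. The claim follows.

\emph{Step 3: two integrals.} Define
\[
J[f]=\int_0^{\xi_0}f(\xi)\,\frac{\psi'(\xi)}{\psi(\xi)}\,d\xi
=\int_0^{\xi_0}\frac{f(\xi)}\xi\Big(1+\frac1{D(\xi)}\Big)d\xi ,
\]
and let $\kappa_0=J[G]$, which is finite and positive. We have
\begin{align*}
J[\xi]&=\xi_0+\int_0^{\xi_0}\frac{d\xi}{D(\xi)}=c_\alpha ,\\
J[(1-\xi)G']&=\int_0^{\xi_0}\frac{(1-\xi)(1+D)}{D^2}\,d\xi\\
&=\Big[\frac{\xi(\xi_0-\xi)}{D(\xi)}\Big]_0^{\xi_0}=0 .
\end{align*}
Hence $J[h_1]=c_\alpha-\beta\kappa_0$ and $J[h_2]=\beta\kappa_0$.

Let $V_i<\infty$ be the total variation of $h_i$ on $[0,\xi_0]$. For $\theta>0$ put $\xi_k=\psi^{-1}(\theta/u_k)$. The function $H(t)=\max\{h_i(\psi^{-1}(\theta t)),0\}$ has total variation $V_i$ and satisfies $\int_0^\infty H(t)\,dt/t=J[h_i]$, by Step 2. For an integer $n>M$,
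\[
\frac{H(n)}n\le\int_{n-1}^nH(t)\,\frac{dt}t+\frac1M\operatorname*{Var}_{[n-1,n]}H ,
\]
where $\operatorname{Var}$ denotes total variation. Summing over $n=M+k$, we obtain for every $S$ and every $\theta$
\begin{equation}\label{eq:riemann}
\sum_{k\in S}u_k\,h_i(\xi_k)\le J[h_i]+V_i/M,\qquad i=1,2 .
\end{equation}

\emph{Step 4: the fair vectors.} Take $C=V_2/\beta$. The set $\X_{K,M}$ is the convex hull of two regions, and so it is a region. Fix a nonempty $S$. By continuity we can choose $\theta$ so that $\sum_{k\in S}u_kG(\xi_k)=\kappa$. Let $x_k=u_k\xi_k$ on $S$ and $x_k=0$ elsewhere. Then $\bs x\in\B$, and the definition of $\psi$ gives
\[
x_k^{-\alpha}=\theta^{-\alpha}G'(\xi_k),\qquad k\in S .
\]
For $\bs y\in\B$, convexity gives
\[
\sum_{k\in S}G'(\xi_k)(y_k-x_k)\le\sum_{k\in S}u_kG(y_k/u_k)-\kappa\le0 .
\]
For $\bs y\in[\bs0,\bs u]$, by \eqref{eq:riemann} the same sum is at most
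\[
\sum_{k\in S}u_kh_2(\xi_k)-\beta\kappa\le\beta\kappa_0+V_2/M-\beta\kappa=0 .
\]
So $\bs x$ satisfies \eqref{eq:vi} on all of $\X_{K,M}$, that is, $\bs x=\bs x^S$. Using \eqref{eq:riemann} once more,
\[
T(S)=\beta\kappa+\sum_{k\in S}u_kh_1(\xi_k)\le c_\alpha+\frac{V_1+V_2}M .
\]
This bound is uniform in $K$ and $S$.
\end{IEEEproof}

The next two proofs use an \emph{on/off channel with exponent} $b\in(0,1)$. Give each nonempty set $A$ of users a probability proportional to
\[
\int_0^\infty(1-e^{-t})^{|A|}\,e^{-t(K-|A|)}\,t^{-1-b}\,dt .
\]
This law is invariant under permutations of the users. The sets that meet a given $S$ have total weight $\int_0^\infty(1-e^{-t|S|})t^{-1-b}dt$, which is proportional to $|S|^b$. Hence $\Pp(A\cap S\ne\emptyset)=(|S|/K)^b$. Given $r_1,\dots,r_K>0$, let $R_k=K^br_k$ if $k\in A$, and $R_k=0$ otherwise. Write throughputs as $x_k=r_ky_k$. The set of feasible vectors $\bs y$ is invariant under permutations, and its elements satisfy
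\begin{equation}\label{eq:onoff}
\sum_{k\in S}y_k\le|S|^b,\qquad\forall S .
\end{equation}
Serving the user of $A$ with the lowest index achieves $y_k=k^b-(k-1)^b$.

\begin{IEEEproof}[Proof of Theorem \ref{th:pf}]
Let $T_{\rm RA}$ be the throughput of RA. Since $\Lambda_K$ increases with $K$, we may assume that there are exactly $K$ users. Put $a_k=\sqrt{u_k}$ and $a_{K+1}=0$. For $S=\{1,\dots,j\}$, the Cauchy--Schwarz inequality and \eqref{eq:vi} give
\[
\Big(\sum_{k\le j}a_k\Big)^2\le T(S)\sum_{k\le j}\frac{u_k}{x_k^S}\le j\,T_{\rm RA}.
\]
The sequence $a_k$ is nonincreasing, so summation by parts yields
\begin{align*}
U&=\sum_j(a_j-a_{j+1})\sum_{k\le j}a_k\le\sqrt{T_{\rm RA}}\sum_j(a_j-a_{j+1})\sqrt j\\
&=\sqrt{T_{\rm RA}}\sum_ja_jd_j\le\sqrt{T_{\rm RA}\,U\Lambda_K}.
\end{align*}
Thus $T_{\rm RA}\ge U/\Lambda_K$.

For the converse, take the on/off channel with $b=1/2$ and $r_k=d_k$. Serving the lowest index shows that $U\ge\Lambda_K$. On a set $S$, proportional fairness maximizes $\sum_{k\in S}\ln y_k$. By symmetry and uniqueness these $y_k$ are equal, and by \eqref{eq:onoff} they are at most $|S|^{-1/2}$. As $d_k$ is decreasing, $T(S)\le|S|^{-1/2}\sum_{k\le|S|}d_k=1$.
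\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:fading}, part 1]
The lower bound follows from Theorem~\ref{th:main}. For the upper bound, take the on/off channel with $b=\min\{1,\alpha\}/2$ and $r_k=k^{-b}$. Serving the lowest index gives $U\ge b\sum_k1/k\ge b\ln K$. We show that $T(S)=O(1)$ for every $S$.

Write $x^S_k=r_ky_k$. Exchanging $y_k$ and $y_l$ preserves feasibility, so \eqref{eq:vi} implies, for $k,l\in S$,
\begin{equation}\label{eq:swap}
y_k>y_l\ \Longrightarrow\ (y_k/y_l)^\alpha\le(r_k/r_l)^{1-\alpha}.
\end{equation}
If $\alpha\ge1$, then $y_k$ and $r_k$ are oppositely ordered on $S$. Chebyshev's sum inequality and \eqref{eq:onoff} give $T(S)\le|S|^{-1}\sum_Sr_k\sum_Sy_k\le2$.

If $\alpha<1$, then \eqref{eq:swap} shows that, as the index increases in $S$, $y_k$ is nonincreasing and $y_kr_k^{1-1/\alpha}$ is nondecreasing. Let $x,y,r$ belong to the $m$-th user of $S$, and put $\sigma_m=\sqrt m\,yr^{1-1/\alpha}$. Then $r\le m^{-\alpha/2}$, and $y\le m^{\alpha/2-1}$ by \eqref{eq:onoff}. Eliminating first $y$ and then $r$ from $x=ry$ gives
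\[
mx\le\min\big\{\sigma_m,\ \sigma_m^{-\alpha/(1-\alpha)}\big\}.
\]
The ratio $\sigma_m/\sqrt m$ is nondecreasing. Let $m_0\ge0$ be the number of indices with $\sigma_m\le1$, and let $c=\frac{\alpha}{2(1-\alpha)}$. Then
\[
T(S)\le\sum_{m\le m_0}\frac1{\sqrt{mm_0}}+\sum_{m>m_0}\frac{(m_0+1)^c}{m^{1+c}}\le3+\frac1c ,
\]
which does not depend on $K$.
\end{IEEEproof}

We need one more inequality. Let $W(S)=\sum_{k\in S}(x_k^S)^{1-\alpha}$. In any region,
\begin{equation}\label{eq:W}
\bs u\in\X,\ \min_{k\in S}u_k\ge\theta>0\ \Longrightarrow\ W(S)\le\theta^{-\alpha}T(S).
\end{equation}
Indeed, \eqref{eq:vi} gives $\sum_S(x_k^S)^{-\alpha}\le W(S)/\theta$, and H\"older's inequality gives $W(S)^{1+\alpha}\le T(S)\big(\sum_S(x^S_k)^{-\alpha}\big)^\alpha$.

\begin{IEEEproof}[Proof of Theorem \ref{th:fading}, part 2]
For a set $S$, call $R_k/(x_k^S)^\alpha$ the \emph{bid} of user $k\in S$. By \eqref{eq:vi}, $\bs x^S$ maximizes the expected bid of the served user. So a scheduler that realizes $\bs x^S$ serves a highest bid whenever that bid is positive, and the expected highest bid equals $W(S)$.

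\emph{Achievability.} Scale all rates so that RA has throughput $1$; then $U\ge1$. Let $q_k$ be the probability that $k$ is served by a scheduler that realizes the vector $\bs u$ of RA. Then $\sum_kq_k\le1$, and $\E(R_k-c)^+\ge u_k-cq_k$ for all $c\ge0$.

Fix $\theta>0$ such that $S=\{k:u_k\ge\theta\}$ is nonempty, and let $\bs x=\bs x^S$. RA examines this set, so $T(S)\le1$, and $W(S)\le\theta^{-\alpha}$ by \eqref{eq:W}. Given $R_k=r>0$, independence and Markov's inequality show that user $k\in S$ has the strictly highest bid with probability at least $1-(x_k/\theta)^\alpha/r$. Hence
\[
x_k\ge\E\big(R_k-(x_k/\theta)^\alpha\big)^+\ge u_k-q_k(x_k/\theta)^\alpha .
\]
Whether or not $x_k\le u_k$, it follows that $x_k\ge u_k-q_k(u_k/\theta)^\alpha$.

Let $\mathcal H=\{k:u_k\ge1/K\}$ and $U'=\sum_{\mathcal H}u_k\ge U-1$. For $k\in\mathcal H$ put $\rho_k=u_k/(q_k+u_k/U)\le U$. We have shown that, for all $\theta>0$,
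\[
1\ge\sum_{k\in\mathcal H:\,u_k\ge\theta}u_k\Big(1-\frac{(u_k/\theta)^\alpha}{\rho_k}\Big)^+ .
\]
The right side vanishes unless $K^{-1}U^{-1/\alpha}\le\theta\le U$. Integrate over this interval against $d\theta/\theta$. User $k$ contributes
\[
u_k\int_0^\infty\big(1-e^{\alpha t}/\rho_k\big)^+dt\ge\frac{u_k}\alpha(\ln\rho_k-1).
\]
The denominators of the $\rho_k$ sum to at most $2$, so the log-sum inequality gives $\sum_{\mathcal H}u_k\ln\rho_k\ge U'\ln(U'/2)$. Consequently
\[
U'\ln\frac{U'}{2e}\le\alpha\ln K+(1+\alpha)\ln U ,
\]
which implies $U\le(1+o(1))\,\alpha\ln K/\ln\ln K$. The argument uses $K$ only as an upper bound on the number of users.

\emph{Converse.} Let $V=\ln K\cdot\ln\ln K$, $\omega=V^{1/\alpha}$ and $n=\lfloor K/(\omega\ln K)\rfloor$. Independently of the others, user $k\le n$ has rate $V$ with probability $1/(kV)$, and rate $1$ otherwise. Users $k>n$ always have rate $1$. These channels are stochastically ordered, and
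\[
U\ge V\big(1-e^{-(\ln n)/V}\big)=(1-o(1))\ln K .
\]
Fix $S$, and let $\bs x=\bs x^S$ and $m=\min_{k\in S}x_k$. In every slot some bid is at least $m^{-\alpha}$. Each user of $S$ is sometimes served, so $Vx_k^{-\alpha}\ge m^{-\alpha}$, that is,
\begin{equation}\label{eq:spread}
x_k\le\omega m .
\end{equation}
Let $\tau_k$ be the probability that user $k$ is served at rate $1$. Then $x_k\le1/k+\tau_k$ and $\sum_k\tau_k\le1$. If $k\in S$ and $k\ge2/m$, then $1/k\le x_k/2$, and so $x_k\le2\tau_k$. For the remaining users we use $x_k\le\min\{\omega m,1/k\}+\tau_k$. Therefore
\[
T(S)\le2+\int_0^{2/m}\min\{\omega m,1/t\}\,dt=3+\ln(2\omega),
\]
which is $(1+o(1))\frac1\alpha\ln\ln K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:oracle}]
The first claim follows from Theorem~\ref{th:main} and $T^*\le U$. For the second, fix $\gamma\in(0,\frac12)$ with $c_\alpha/(1-2\gamma)<c_\alpha+\zeta$. Let $M=\lceil K^\gamma\rceil$ and $\X=\X_{K,M}$, with the notation of Lemma~\ref{lem:hard}. For large $K$ we have $\kappa\le\kappa_0+1$. Since $p>1$, there is a constant $L\ge1$ with $G(L)\ge8\alpha(\kappa_0+1)L$. Put $\delta=1/(4L)$.

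Let the set $A$ contain each user independently with probability $\delta$. Define $z_k=(1-\gamma)u_k/\delta$ for $k\in A$ and $z_k=0$ otherwise, and let
\[
\X_A=\operatorname{conv}\big(\X\cup[\bs0,\bs z]\big).
\]

\emph{Step 1: the set $A$ is efficient in $\X_A$.} Let $w_k=\big(\frac{M+k}{M+K}\big)^\alpha\le1$ for $k\in A$, and $w_k=0$ otherwise. The mean of $\bs w\cdot\bs u$ tends to $\delta/\alpha$, and the mean of $\sum_kz_k$ is at least $(1-\gamma)^2\ln K-o(1)$. Both variances are $O(\sum_ku_k^2)=O(1/M)$. By Chebyshev's inequality, the event
\[
\mathcal E=\Big\{\bs w\cdot\bs u\ge\frac\delta{2\alpha},\ \ \sum_kz_k\ge(1-2\gamma)\ln K\Big\}
\]
has probability $1-o(1)$. Since $G(\xi)/\xi$ is nondecreasing, $\xi\le L+LG(\xi)/G(L)$ for all $\xi\ge0$. On $\mathcal E$, every $\bs x\in\B$ therefore satisfies
\[
\bs w\cdot\bs x\le L\,\bs w\cdot\bs u+\frac1{8\alpha}\le2L\,\bs w\cdot\bs u\le\bs w\cdot\bs z .
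\]
Also $\bs w\cdot\bs u\le\bs w\cdot\bs z$. On $A$, $w_k$ is proportional to $z_k^{-\alpha}$, so $\bs z$ satisfies \eqref{eq:vi} for the set $A$ in $\X_A$. Hence, on $\mathcal E$, the region $\X_A$ has $T^*\ge(1-2\gamma)\ln K$.

\emph{Step 2: a fixed direction does not detect $A$.} Now let $\bs w\ge\bs0$ be any fixed nonzero vector, and let $\Phi(\bs w)=\max_{\bs x\in\X}\bs w\cdot\bs x>0$. Put $N=G^{-1}(\kappa M)=\Theta(K^{\gamma/p})$. The vector whose only nonzero coordinate is $x_k=Nu_k$ lies in $\B$. Thus $w_ku_k\le\Phi(\bs w)/N$, and also $\bs w\cdot\bs u\le\Phi(\bs w)$. The sum $\bs w\cdot\bs z$ has mean at most $(1-\gamma)\Phi(\bs w)$. Its terms are independent, and the squares of their ranges sum to at most $\Phi(\bs w)^2/(\delta^2N)$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeff}
\Pp\big(\bs w\cdot\bs z\ge\Phi(\bs w)\big)\le e^{-2\gamma^2\delta^2N}.
\end{equation}

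\emph{Step 3: the algorithm does not detect $A$.} Fix an oracle for $\X$. Let the oracle for $\X_A$ give the same answer whenever that answer is valid for $\X_A$. Consider a fixed call $f$, and the set $Y=\{\bs y:f(\bs y)>\max_\X f\}$. The answer remains valid unless $Y$ meets $\X_A$. If $Y$ is nonempty, it is convex, up-closed and disjoint from $\X$. So there is a nonzero $\bs w\ge\bs0$ with $\bs w\cdot\bs y\ge\Phi(\bs w)$ on $Y$. If $\bs w\cdot\bs z<\Phi(\bs w)$, then every $\bs y\in\X_A$ with $\bs w\cdot\bs y\ge\Phi(\bs w)$ lies in $\X$, and hence $Y$ misses $\X_A$. Thus \eqref{eq:hoeff} bounds the probability that the answer changes. Similarly, for a fixed nonempty set $S$, apply \eqref{eq:hoeff} with $w_k=(x^S_k)^{-\alpha}$ on $S$ and $w_k=0$ elsewhere. By \eqref{eq:vi}, this bounds the probability that $\bs x^S$ changes.

Fix the random choices of the algorithm and run it on $\X$. Its calls and its output $\hat S$ do not depend on $A$. Take $\nu=\gamma/(2p)$. Except with probability
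\[
\pi=(e^{K^\nu}+1)\,e^{-2\gamma^2\delta^2N}=o(1/\ln K),
\]
the run on $\X_A$ is identical and $\bs x^{\hat S}$ is unchanged. In that case $T(\hat S)\le c_\alpha+o(1)$ by Lemma~\ref{lem:hard}. In all cases $T(\hat S)\le T^*$. Averaging over $A$ and over the choices of the algorithm, we obtain in $\X_A$
\[
\E\Big[\frac{T(\hat S)}{T^*}\,\Big|\,\mathcal E\Big]\le\frac{c_\alpha+o(1)}{(1-2\gamma)\ln K}+\frac\pi{\Pp(\mathcal E)}\le\frac{c_\alpha+\zeta}{\ln K}
\]
for large $K$. Some fixed $A$ therefore gives the required region.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:sla}]
The stated policy satisfies \eqref{eq:sla}, and in each realization its expected throughput is at least $\epsilon$ times that of RA. Achievability thus follows from Theorems~\ref{th:main} and~\ref{th:fading}.

For the converses, fix $b\in(0,1)$. We use a fixed system with $K$ active users, of which $n=o(K)$ are \emph{main} users and the rest are \emph{background} users. Assigning these roles by a uniformly random permutation makes the subscribers statistically identical. Let $j$ be the number of admitted background users. By \eqref{eq:sla}, the expected number of blocked users is at most $\epsilon K$, so Markov's inequality gives
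\begin{equation}\label{eq:markov}
\Pp(j<bK)\le\frac{\epsilon}{1-b}+o(1).
\end{equation}

For independent fading, use the system from the converse of Theorem~\ref{th:fading}, part 2, with the users $k>n$ as background. They share a throughput of at most $1$. If $j\ge bK$, then $m\le1/j$, and \eqref{eq:spread} gives $T(S)\le1+n\omega/j=1+o(1)$. Hence
\[
\E\,T(S)\le\Big(\frac\epsilon{1-b}+o(1)\Big)\frac{\ln\ln K}\alpha .
\]

For general regions, let $n=\lfloor K/\ln K\rfloor$ and $M=\lceil\ln K\rceil$. Give the main users the region $\X_{n,M}$ and the background users the simplex $\sum_kx_k\le b$, and let the system time-share between the two groups. Suppose that $S$ consists of a nonempty set $S_1$ of main users and $j\ge1$ background users. Scaling a region by a constant scales its fair vectors by that constant. So, for some $\lambda\in(0,1)$, the fair vector gives $\lambda\bs x^{S_1}$ to $S_1$ and $(1-\lambda)b/j$ to each admitted background user. Optimality in $\lambda$ reads
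\[
\lambda^{-\alpha}W(S_1)=(1-\lambda)^{-\alpha}j^\alpha b^{1-\alpha}.
\]
By \eqref{eq:W} and Lemma~\ref{lem:hard}, $W(S_1)=O((M+n)^\alpha)$, and hence $\lambda=O((M+n)/j)$. It follows that $T(S)\le b+o(1)$ whenever $j\ge bK$, and that $T(S)\le c_\alpha+o(1)$ always. Both bounds also hold when one of the two groups is absent from $S$. With \eqref{eq:markov},
\[
\E\,T(S)\le b+\frac{\epsilon\,c_\alpha}{1-b}+o(1).
\]

In both systems $U\ge(1-o(1))\ln K$. Letting $K\to\infty$ and then $b\to0$ completes the proof.
\end{IEEEproof}

\end{document}
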